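\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\fro}[1]{\lVert#1\rVert_{\rm F}}
\newcommand{\Op}{\mathcal O_{\prec}}
\newcommand{\Xs}{X^\star}
\newcommand{\Bs}{B^\star}
\newcommand{\Xh}{\widehat X}

\title{Inverse of a Sum of Random Matrices with a Self-Consistent Diagonal:\\ The $N^{2/5}$ Condensation Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
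Let $H=O^\top AO$, where $O$ is an $N\times N$ Haar orthogonal matrix. We assume that $A\succeq0$ is bounded, has a limiting spectral distribution, and has a square-root edge at zero which is resolved on the scale $N^{-2/5}$. We study $(H+B)^{-1}$ for the diagonal matrix $B$ that makes every diagonal entry of this inverse equal to $1/T$. This $B$ depends on $O$. Its defining equation is the variance equation of expectation propagation for a zero-field Ising model. It also describes the central path of the Max-Cut semidefinite program, whose solution is reached at $T=0$.

For every fixed $T$ below a critical value, we determine the normalized inverse to leading order in trace norm. A positive fraction of its trace condenses on a number of modes of order $N^{2/5}$, with an explicit profile. At $T=0$ we obtain the sharp asymptotics of the rank and of the optimal value. In particular, for a GOE matrix $W$, with probability tending to one, every solution of
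\[
{\rm SDP}(W)=\max\{\tr(WS):\ S\succeq0,\ S_{ii}=1\}
\]
has rank $(0.932\ldots+o(1))N^{2/5}$, and ${\rm SDP}(W)=2N-(1.915\ldots+o(1))N^{3/5}$. For the GOE we also show that the value has Gaussian fluctuations of order $N^{1/5}$. The exponents confirm predictions of Hastings, Aspelmeier--Moore and Aspelmeier--Braun for the spin glass with infinitely many spin components.
\end{abstract}

\section{Introduction}
We consider the inverse
\[
(H+B)^{-1},\qquad H\doteq O^\top AO,
\]
where $A\in\RR^{N\times N}$ is positive semidefinite, $O$ is Haar orthogonal and $B$ is diagonal. When $B$ is independent of $O$, this inverse is well understood. Kargin \cite{Kar} and Bao, Erd\H os and Schnelli \cite{BES} proved local laws for it. For positive definite $A$ and $B$, \c Cakmak and Opper \cite{CO26} recently established the deterministic equivalent $(B-z^\star I)^{-1}$ against general test matrices, together with a Gaussian law for the error.

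The motivation in \cite{CO26} comes from approximate inference. In expectation propagation, or the adaptive TAP method \cite{OW}, $B$ is tuned until the diagonal of the inverse takes prescribed values. The tuned $B$ is a function of $O$, so independence is an idealization, as noted in \cite{CO18}. The simplest instance is the variance equation of a zero-field Ising model at temperature $T$ and zero magnetization:
\begin{equation}\label{self}
H+\Bs\succ0,\qquad \big[(H+\Bs)^{-1}\big]_{ii}=\frac1T\quad(1\le i\le N).
\end{equation}
Write $\phi\doteq\frac1N\tr$. Then \eqref{self} is the optimality condition of the convex program
\begin{equation}\label{prog}
\Phi(H)\doteq\min\big\{\mathcal L_H(X):\ X\succeq0,\ X_{ii}=1/N\big\},\qquad
\mathcal L_H(X)\doteq\tr(HX)-T\phi(\log(NX)),
\end{equation}
whose minimizer is $\Xs=\frac TN(H+\Bs)^{-1}$. We also allow $T=0$, where the logarithm is dropped and \eqref{prog} is the Max-Cut semidefinite program \cite{GW}. In both cases
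\begin{equation}\label{kkt}
H+\Bs\succeq0,\qquad (H+\Bs)\Xs=\tfrac TN I
\end{equation}
for a diagonal matrix $\Bs$.

The deterministic equivalent suggests that $\Bs$ is close to a scalar $b$ with $\int(x+b)^{-1}{\rm dF}_A(x)=1/T$, where ${\rm F}_A$ is the limiting spectral distribution of $A$. Suppose that the spectrum starts at $0$, and put
\[
\chi\doteq\int x^{-1}\,{\rm dF}_A(x).
\]
At a square-root edge $\chi$ is finite. For $T<1/\chi$ the scalar equation then has no solution $b\ge0$, and the dependence of $\Bs$ on $O$ can no longer be ignored. This paper describes the solution in that phase.

In physics, \eqref{self} is the saddle-point equation of the spin glass with infinitely many spin components. For Gaussian couplings, Hastings \cite{Has} predicted that the ground state spans a number of components of order $N^{2/5}$. Aspelmeier and Moore \cite{AM} described the low-temperature phase as a generalized Bose--Einstein condensation into that many modes. Aspelmeier and Braun \cite{AB} argued that the fluctuation exponent of the free energy lies between $1/5$ and $3/10$, and is very likely $1/5$. These works use heuristic and numerical arguments.

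On the rigorous side, Montanari and Sen \cite{MS} proved that ${\rm SDP}(W)/N\to2$ for the GOE. The bound of Barvinok \cite{Bar} and Pataki \cite{Pat} provides a solution of rank at most $\sqrt{2N}$ for every cost matrix. This is also the scale of the general guarantees \cite{BVB} for the low-rank method of Burer and Monteiro \cite{BM}. We know of no earlier proof of the exponents $2/5$, $3/5$ or $1/5$. We prove all three, with the constants.

\subsection{Proof Strategy: An Effective Problem and Its Perturbations}
Take $T=0$, and let $Y\succeq0$ be a trace-one matrix supported on the lowest modes of $A$. The diagonal of $NO^\top YO$ equals $1+\xi$, where $\phi(\xi^2)\approx2\fro Y^2$. The error $\xi$ can be removed by mixing in higher modes. Second-order perturbation theory puts the cost at $\phi(\xi^2)/(4\chi)$. This leads to the effective problem
\begin{equation}\label{heur}
\min\Big\{\tr(AY)+\frac{\fro Y^2}{2\chi}:\ Y\succeq0,\ \tr Y=1\Big\}.
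\end{equation}
If $Y$ is spread over $r$ modes, the two terms have orders $(r/N)^{2/3}$ and $1/r$. They balance at $r\asymp N^{2/5}$. This balance is the idea behind the prediction in \cite{Has}.

We first construct primal and dual matrices which show that \eqref{heur}, and its analogue for $T>0$, gives the value of \eqref{prog} with a polynomially small relative error in the condensate term. The primal matrix refines the witness of \cite{MS}, which normalizes the rows of a block of extreme eigenvectors.

The value alone does not determine the rank. To go further, we apply the value formula to perturbed matrices $A+M$. For each $M$ it holds on a set of orthogonal matrices of measure at least $1/2$. By concentration of measure, a typical $O$ lies close to exponentially many such sets at once. We can therefore test $\Xs$ against all these perturbations, although $\Xs$ depends on $O$. This identifies $\Xs$ and bounds its rank from below. The upper bound follows from two further uses of the same device. One shows that $\Bs$ has few large negative entries. The other gives a deterministic equivalent at the edge which holds for all diagonal perturbations simultaneously.

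\subsection{Main Results}
Throughout, $\sigma\doteq N^{-2/5}$.

\begin{assumption}\label{as}
The matrix $A=\diag(a_1,\dots,a_N)$ is deterministic, with $0\le a_1\le\dots\le a_N\le K$, and its empirical eigenvalue distribution converges to ${\rm F}_A$. The counting function $n(E)\doteq\#\{j:a_j\le E\}$ satisfies
\[
n(E)\le KNE^{3/2}\quad\text{for all }E\ge\sigma,\qquad
\sigma\, n(E\sigma)\to\varrho E^{3/2}\quad\text{for each fixed }E>0.
\]
Here $K\ge1$ and $\varrho>0$ are constants.
\end{assumption}

The assumption gives $0<\chi<\infty$. Fix $T\in[0,1/\chi)$ and define
\begin{equation}\label{const}
f\doteq1-T\chi,\qquad \kappa\doteq\chi\Big(1-\frac{T\chi}2\Big),\qquad
\mu\doteq\Big(\frac{5f}{2\kappa\varrho N}\Big)^{2/5},\qquad r\doteq\frac{5f}{2\kappa\mu}.
\end{equation}
Note that $r=\varrho N\mu^{3/2}$ is a constant multiple of $N^{2/5}$.

\begin{theorem}[Condensation Law]\label{th1}
Let Assumption~\ref{as} hold and fix $T\in[0,1/\chi)$. Then, in trace norm and uniformly over the minimizers of \eqref{prog},
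\[
\Big\Vert \Xs-\kappa(\mu I-H)_+-\frac TN(H+\mu I)^{-1}\Big\Vert_1\to0\qquad\text{in probability}.
\]
\end{theorem}

For $T>0$ this identifies the inverse, since $(H+\Bs)^{-1}=N\Xs/T$. By Mirsky's inequality, the sum of the $\lfloor ur\rfloor$ largest eigenvalues of $\Xs$ tends to $f(\frac52u-\frac32u^{5/3})$ for fixed $u\le1$, and to $f$ for fixed $u\ge1$. Thus the condensate has mass $f$ and occupies $(1+o(1))r$ modes.

\begin{theorem}[Rank Law]\label{th2}
Let Assumption~\ref{as} hold and let $T=0$. Then, in probability and uniformly over the minimizers,
\[
\frac{\rank\Xs}{r}\to1,\qquad\frac{\dim\ker(H+\Bs)}{r}\to1,\qquad\frac{\Phi(H)}\mu\to\frac57 .
\]
The empirical distribution of the numbers $\Bs_{ii}\sqrt{7\chi/(2\mu)}$ converges weakly, in probability, to the standard normal law.
\end{theorem}

The last theorem concerns the GOE. This is the symmetric matrix $W$ with independent entries $W_{ij}\sim\mathcal N(0,(1+\delta_{ij})/N)$ for $i\le j$.

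\begin{theorem}[Fluctuation Law]\label{th3}
Let $H=(2+N^{-1/2})I-W$. Then Theorems~\ref{th1} and~\ref{th2} hold with $\chi=1$ and $\varrho=2/(3\pi)$. For fixed $T\in[0,1)$,
\[
\frac{3\pi}{2\kappa\mu^2}\big(\Phi(H)-\operatorname{median}\Phi(H)\big)\to\mathcal N(0,1)\qquad\text{in distribution}.
\]
\end{theorem}

At $T=0$ we have ${\rm SDP}(W)=N(2+N^{-1/2}-\Phi(H))$. With $c_\star\doteq(15\pi/4)^{2/5}$, the theorems therefore give
\[
\frac{\rank\Xs}{N^{2/5}}\to\frac5{2c_\star},\qquad
\frac{2N-{\rm SDP}(W)}{N^{3/5}}\to\frac{5c_\star}7,\qquad
\frac{{\rm SDP}(W)-\operatorname{median}}{N^{1/5}}\to\mathcal N\Big(0,\frac{4c_\star^4}{9\pi^2}\Big).
\]

\subsection{Organization}
Section~\ref{sec2} derives the three theorems from Proposition~\ref{P1}, which contains the primal and dual constructions. Section~\ref{sec3} proves that proposition, and Section~\ref{sec4} lists open questions. Two auxiliary lemmas are proved in the appendices.

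\subsection{Notations}
The operator, Frobenius and trace norms are $\norm\cdot$, $\fro\cdot$ and $\norm\cdot_1$. A scalar added to a matrix stands for a multiple of $I$. The symbols $(\cdot)_+$ and $\vee$ (maximum) act through the functional calculus. The positive constants $C$ and $c$ do not depend on $N$, and $N$ is always large.

We write ``w.h.p.'' for ``with probability $1-o(1)$''. For scalars, $\xi\prec\alpha$ or $\xi=\Op(\alpha)$ means that $|\xi|\le(\log N)^C\alpha$ w.h.p., simultaneously for all values of any indices. Statements about $\Xs$ hold for all minimizers on the same event. We use the scales
\[
\sigma=N^{-2/5},\qquad\omega\doteq N^{-1/3},\qquad\epsilon\doteq N^{-1/40}.
\]

\section{The Proofs of the Main Results}\label{sec2}
We use three estimates for Haar matrices.

\begin{lemma}\label{haar}
Let $O$ be Haar orthogonal in dimension $N$. Let $S$ be a fixed symmetric matrix.
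\begin{itemize}
\item[(i)] Consider $m$ sets of orthogonal matrices, each of measure at least $1/4$. Suppose that membership in each set depends only on $O^\top S'O$, or only on $OS'O^\top$, for a symmetric matrix $S'$ attached to that set. With probability at least $1-N^{-2}$, every set contains an $O'$ with $\fro{O-O'}\le C\sqrt{\log(Nm)/N}$.
\item[(ii)] Fix a subspace of dimension $d\le cN$ and put $t=d+\log N$. With probability at least $1-N^{-10}$, all $v,w$ in the subspace satisfy
\[
|v^\top O^\top SOw-\phi(S)v^\top w|\le\frac CN\big(\fro S\sqrt t+\norm St\big)\norm v\norm w .
\]
\item[(iii)] For fixed $V\succeq0$,
\[
\EE\norm{V^{1/2}(OSO^\top-\phi(S))V^{1/2}}\le C\sqrt{\phi(S^2)\phi(V)\norm V}+C\norm S\phi(V).
\]
\end{itemize}
\end{lemma}
\begin{proof}
See Appendix~\ref{appA}.
\end{proof}

\subsection{The Large-$N$ Effective Problem}
Summing over dyadic intervals, Assumption~\ref{as} gives
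\begin{equation}\label{sums}
\frac1N\sum_{a_j\le\eta}\frac1{a_j\vee\sigma}\le C\sqrt\eta\quad(\eta\ge\sigma),\qquad\phi\big((A\vee\omega)^{-2}\big)\le C\omega^{-1/2}.
\end{equation}
Hence $\chi_N\doteq\phi((A\vee\omega)^{-1})\to\chi$. Define $f_N$ and $\kappa_N$ as in \eqref{const}, with $\chi_N$ in place of $\chi$. They satisfy
\begin{equation}\label{kid}
\kappa_N=f_N\chi_N+\tfrac12T\chi_N^2 .
\end{equation}
For a symmetric matrix $A'$, set
\[
\mathcal E(A')\doteq\min\Big\{\tr(A'Y')+\frac{\fro{Y'}^2}{2\kappa_N}:\ Y'\succeq0,\ \tr Y'=f_N\Big\}.
\]
The minimizer is the Euclidean projection of $-\kappa_NA'$ onto the constraint set. Therefore
\begin{equation}\label{water}
Y'=\kappa_N(\mu'-A')_+,\qquad\mathcal E(A')=f_N\mu'-\frac{\fro{Y'}^2}{2\kappa_N},
\end{equation}
where $\mu'$ is fixed by $\tr Y'=f_N$. For $A'=A$ we write $Y$ and $\mu_N$. We have $\tr(E-A)_+=\int_0^En(u)\,{\rm d}u$ and $\tr(E-A)_+^2=2\int_0^E(E-u)n(u)\,{\rm d}u$. Assumption~\ref{as} thus gives
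\begin{equation}\label{asym}
\mu_N\sim\mu,\qquad\fro Y^2\sim\tfrac47\kappa f\mu,\qquad\mathcal E(A)\sim\tfrac57f\mu,\qquad\norm{Y-\kappa(\mu-A)_+}_1\to0 .
\end{equation}
In particular $\norm Y\le C\sigma$. The modes outside the condensate will contribute the constant
\[
\Theta\doteq T+T\phi\big(\log((A\vee\omega)/T)\big),\qquad\Theta\doteq0\ \text{ if }T=0 .
\]

Next we record the duality gap. Let $X$ be feasible in \eqref{prog}, let $Z=H+B\succ0$ with $B$ diagonal, and put $L=X^{1/2}ZX^{1/2}$. Then
\begin{equation}\label{dual}
\mathcal L_H(X)=\underbrace{-\phi(B)+T+T\phi(\log(Z/T))}_{\doteq\,\mathcal G(B)}+\mathcal D(X,Z),\qquad
\mathcal D(X,Z)\doteq T\phi\big(h(NL/T)\big)\ge0,
\end{equation}
where $h(u)=u-1-\log u$. For $T=0$ we read $\mathcal G(B)=-\phi(B)$ and $\mathcal D=\tr L$. We have $h(u)\ge\frac12(u-2)_+$ and $|u-1|\le C(h(u)+\sqrt{h(u)})$. Consequently,
\begin{equation}\label{gap}
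\tr(L-2T/N)_+\le2\mathcal D,\qquad\norm{L-T/N}_1\le C(\mathcal D+\sqrt{\mathcal D}).
\end{equation}

Call a symmetric matrix $M$ \emph{admissible} if $\fro M\le\sqrt\sigma$ and $\rank M\le\sqrt N$.

\begin{proposition}\label{P1}
Let Assumption~\ref{as} hold and fix $T\in[0,1/\chi)$.
\begin{itemize}
\item[(a)] For each deterministic admissible $M$, with probability tending to one uniformly in $M$,
\[
\Phi(O^\top(A+M)O)\ge\Theta+\mathcal E(A)+\tr(MY)-C(\fro M^2+\epsilon\sigma).
\]
\item[(b)] W.h.p., $|\Phi(H)-\Theta-\mathcal E(A)|\le C\epsilon\sigma$.
\item[(c)] On an enlarged probability space there is a matrix $B_0=\diag(b_i)-\lambda$ with the following properties. The scalar $\lambda$ is deterministic and $|\lambda|\le C\sigma$. The $b_i$ are independent copies of $(g^\top Yg-f_N)/(2\kappa_N)$, with $g$ standard Gaussian, and $\norm{B_0}\prec\sqrt\sigma$. W.h.p., $Z_0\doteq H+B_0$ is positive definite and
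\begin{equation}\label{Z0}
\mathcal D(\Xs,Z_0)\le C\epsilon\sigma,\qquad Z_0\succeq\Pi(H-\mu_N)_+,\qquad H+\sigma\preceq C(Z_0+\sigma\Pi),
\end{equation}
where $\Pi$ is the spectral projection of $H$ onto $[0,\omega]$.
\end{itemize}
\end{proposition}

\subsection{Testing the Minimizer against Many Perturbations}
Put $x\doteq\norm{\Xs}\le1$ and $\Xh\doteq O\Xs O^\top$. From now on $L\doteq(\Xs)^{1/2}Z_0(\Xs)^{1/2}$. By \eqref{gap} and \eqref{Z0}, w.h.p.
\[
\norm L\le C\epsilon\sigma,\qquad\fro{Z_0\Xs}^2\le\norm{Z_0}\tr(L\Xs)\le C(N^{-1}+\epsilon\sigma x).
\]
Since $\fro{B_0\Xs}\le\norm{B_0}\sqrt x$, we obtain
\begin{equation}\label{HX}
\fro{H\Xs}\prec N^{-1/2}+\sqrt{\sigma x}.
\end{equation}
We also need to compare nearby rotations. Let $\fro{O'-O}\le\rho$, $H'=O'^\top AO'$ and $X\succeq0$. Expanding in $O'-O$ gives
\begin{equation}\label{move}
\tr(H'X)-\tr(HX)\le2\rho\fro{HX}+K\rho^2\norm X,\qquad\fro{O'XO'^\top-OXO^\top}\le2\rho\norm X .
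\end{equation}

\begin{lemma}\label{test}
Let $\mathcal M$ be a deterministic finite set of admissible matrices with $\rho^2\doteq\log(N|\mathcal M|)/N\le1$. Then w.h.p., for all $M\in\mathcal M$,
\[
\tr\big(M(Y-\Xh)\big)\le(\log N)^C\big(\fro M^2+\epsilon\sigma+\rho^2x+\rho\sqrt{\sigma x}\big).
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{haar}(i), w.h.p.\ each $M\in\mathcal M$ has an $O'$ within distance $C\rho$ of $O$ which satisfies the inequality in Proposition~\ref{P1}(a). The matrix $\Xs$ is feasible for the perturbed problem. So \eqref{move} gives
\[
\Phi(O'^\top(A+M)O')\le\Phi(H)+\tr(M\Xh)+C\big(\rho\fro{H\Xs}+\rho^2x+\rho x\fro M\big).
\]
Now use Proposition~\ref{P1}(b) and \eqref{HX}, together with $\rho x\fro M\le\rho^2x+\fro M^2$ and $N^{-1/2}\le\epsilon\sigma$.
\end{proof}

Let $\zeta\doteq\epsilon^{1/12}$ and $\ell\doteq\lceil1/(\zeta\sigma)\rceil$. Let $P$ be the projection onto the first $\ell$ coordinates. Then $Y=PYP$ and $\ell\le\sqrt N$. Let $\overline\Phi$ be a median of $\Phi(H)$.

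\begin{lemma}\label{apriori}
We have
\[
x\prec\sqrt{\epsilon\sigma},\qquad\fro{H\Xs}\prec\epsilon^{1/4}\sigma^{3/4},\qquad
\fro{P\Xh P-Y}\prec\zeta\sqrt\sigma,\qquad|\Phi(H)-\overline\Phi|\prec\epsilon^{1/4}\sigma^2 .
\]
\end{lemma}
\begin{proof}
Put $t=\sqrt{\epsilon\sigma}$ and suppose that $x\ge t$. Let $v$ be a unit top eigenvector of $\Xs$. Then $x\,v^\top Z_0v=v^\top Lv\le Ct^2$, so \eqref{Z0} gives $v^\top Hv\le Ct$. For a large constant $C'$, the vector $Ov$ therefore lies within $1/10$ of the unit sphere of the coordinates with $a_j\le C't$. There are at most $CNt^{3/2}$ such coordinates.

Apply Lemma~\ref{test} to the matrices $-tww^\top$, where $w$ runs over a $1/10$-net of that sphere. Here $\rho^2\le Ct^{3/2}$, and some $w$ has $w^\top\Xh w\ge x/2$. Hence
\[
t(x/2-C\sigma)\le(\log N)^C\big(t^2+t^{3/2}x+t^{3/4}\sqrt{\sigma x}\big).
\]
This gives $x\prec t+\sigma t^{-1/2}\le2t$, the first bound. The second follows from \eqref{HX}.

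For the third, take a $1/2$-net of the Frobenius unit sphere of symmetric matrices with $M=PMP$, and multiply it by $\zeta\sqrt\sigma$. Now $\rho^2\le C\ell^2/N\le C\zeta^{-2}\sigma^{1/2}$. Thus $\rho^2x\prec\zeta^4\sigma$ and $\rho\sqrt{\sigma x}\prec\zeta^2\sigma$. Lemma~\ref{test} gives $\frac12\zeta\sqrt\sigma\,\fro{Y-P\Xh P}\prec\zeta^2\sigma$.

For the last bound, intersect each of $\{\Phi\le\overline\Phi\}$ and $\{\Phi\ge\overline\Phi\}$ with the event on which the first two bounds hold. Both intersections have measure at least $1/4$. So w.h.p.\ $O$ is within $C\sqrt{\log N/N}$ of both. Apply \eqref{move} in both directions, each time to the minimizer at the starting point, and use $N^{-1/2}=\sigma^{5/4}$.
\end{proof}

\subsection{Proof of Theorem~\ref{th1}}
All limits here are in probability. Fix $\eta>0$. Let $P_\eta$ be the projection onto the coordinates $j>\ell$ with $a_j>\eta$, and let $P'=I-P-P_\eta$. Lemma~\ref{apriori} gives
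\[
\norm{P\Xh P-Y}_1\le\sqrt\ell\,\fro{P\Xh P-Y}\to0,\qquad
\norm{P_\eta\Xh P}_1\le\frac{\sqrt\ell}\eta\fro{H\Xs}\to0 .
\]
The matrix $Z_0^{1/2}\Xs Z_0^{1/2}$ has the same eigenvalues as $L$. So \eqref{gap} implies $\norm{Z_0\Xs Z_0-\frac TNZ_0}_1\to0$. We may replace $Z_0$ by $H$ here, because $\norm{B_0}\to0$ and $\tr\Xs=1$. Hence
\[
\norm{P_\eta\Xh P_\eta-\tfrac TNA_\eta^{-1}}_1\to0,
\]
where $A_\eta^{-1}$ is the inverse of $A$ on the range of $P_\eta$, extended by zero. By \eqref{sums},
\[
\tr(P'\Xh)=1-f_N-T\phi(A_\eta^{-1})+o(1)\le C\sqrt\eta+o(1).
\]
Every block of $\Xh$ involving $P'$ has trace norm at most $\sqrt{\tr(P'\Xh)}$. Also $\frac1N\norm{A_\eta^{-1}-(A+\mu)^{-1}}_1\le C\sqrt\eta+o(1)$. Combining these estimates with \eqref{asym} and letting $\eta\to0$ proves the theorem.\qed

\subsection{Proof of Theorem~\ref{th2}}
Now $T=0$. The value follows from Proposition~\ref{P1}(b) and \eqref{asym}. For fixed $\theta\in(0,1)$, the eigenvalues of $\kappa(\mu-A)_+$ beyond the largest $(1-\theta)r$ have a sum bounded away from zero. So Theorem~\ref{th1} gives $\rank\Xs\ge(1-\theta)r$ w.h.p. By \eqref{kkt}, $\rank\Xs\le\dim\ker Z^\star$, where $Z^\star\doteq H+\Bs$. The main task is to bound this kernel from above.

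\subsubsection*{The Dual Solution}
Strong duality gives $\Phi(H)=-\phi(\Bs)$. The dual solution is unique, because \eqref{kkt} gives $\Bs_{ii}=-N(H\Xs)_{ii}$ for any one minimizer. Its entries are therefore exchangeable.

Put $D\doteq\Bs-B_0$. Then $D(\Xs)^{1/2}=-Z_0(\Xs)^{1/2}$, and every row of $(\Xs)^{1/2}$ has squared norm $1/N$. Hence w.h.p.
\begin{equation}\label{D}
\phi(D^2)\le\norm{Z_0}\tr(Z_0\Xs)\le C\epsilon\sigma,\qquad|\phi(D)|=\tr(Z_0\Xs)\le C\epsilon\sigma .
\end{equation}
The independent variables $b_i$ have variance $\fro Y^2/(2\kappa_N^2)\sim2\mu/(7\chi)$. They are asymptotically normal, since $\norm Y/\fro Y\to0$. Together with \eqref{D}, this proves the last assertion of the theorem.

The bound \eqref{D} still allows far more than $r$ entries of $\Bs$ to be negative and of order one. Such entries could create additional zero modes. The next lemma limits their number.

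\begin{lemma}\label{few}
For fixed $\tau,\theta\in(0,1)$, w.h.p.\ fewer than $m\doteq\lceil\theta/\sigma\rceil$ indices satisfy $\Bs_{ii}\le-\tau$.
\end{lemma}
\begin{proof}
W.h.p.\ $\phi((\Bs)^2)=\tr(H^2\Xs)\le K\Phi(H)\le C\sigma$. Fix a set $\mathcal S$ of $m$ indices. By exchangeability and Markov's inequality, the event
\[
\mathcal A_{\mathcal S}\doteq\Big\{\Phi(H)\ge\overline\Phi,\ \sum_{i\in\mathcal S}|\Bs_{ii}|\le\frac{\tau m}4\Big\}
\]
has probability at least $1/4$. So w.h.p.\ $O$ is within $\rho=C\sqrt{m\log N/N}$ of every $\mathcal A_{\mathcal S}$.

Suppose that $\Bs_{ii}\le-\tau$ for all $i$ in some such $\mathcal S$. Let $P_{\mathcal S}$ be the coordinate projection, and set
\[
u=\frac\tau{4K},\qquad u'=2u-u^2\ge u,\qquad X=(I-uP_{\mathcal S})\Xs(I-uP_{\mathcal S}).
\]
The diagonal of $X$ is that of $(I-u'P_{\mathcal S})/N$. We have $Z^\star\Xs=0$ and $P_{\mathcal S}Z^\star P_{\mathcal S}\preceq K$. Therefore
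\[
\tr(HX)=\tr(Z^\star X)-\tr(\Bs X)\le\frac{Ku^2m}N+\Phi(H)-\frac{u'\tau m}N\le\Phi(H)-\frac{3u'\tau m}{4N}.
\]
Take $O'\in\mathcal A_{\mathcal S}$ within distance $\rho$ of $O$, with cost matrix $H'$ and dual solution $B'$. Since $H'+B'\succeq0$,
\[
\tr(H'X)\ge-\tr(B'X)\ge\overline\Phi-\frac{u'\tau m}{4N}.
\]
Moreover $\norm X\le x$ and $\fro{HX}^2\le Kx\tr(HX)\le C\sigma x$. So \eqref{move} and Lemma~\ref{apriori} give
\[
\frac{u'\tau m}{2N}\le(\log N)^C\Big(\epsilon^{1/4}\sigma^2+\epsilon^{1/4}\sigma^{3/4}\sqrt{\frac mN}+\sqrt{\epsilon\sigma}\,\frac mN\Big).
\]
This is impossible for large $N$, because $m/N\sim\theta\sigma^{3/2}$.
\end{proof}

\subsubsection*{A Deterministic Equivalent for All Diagonal Matrices}
The next lemma compares a diagonal matrix with its mean, relative to $H+\sigma$. The diagonal matrix may depend on $O$ in any way. The price is one extra error term, controlled in Frobenius norm.

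\begin{lemma}\label{adapt}
W.h.p., every diagonal matrix $\Delta$ admits symmetric matrices $E_1,E_2$ with
\begin{gather*}
(H+\sigma)^{-1/2}(\Delta-\phi(\Delta))(H+\sigma)^{-1/2}=E_1+E_2,\\
\norm{E_1}\le C\norm\Delta+C\sqrt{\frac{\phi(\Delta^2)\log N}\sigma},\qquad
\fro{E_2}\le\frac{C\log N}\sigma\sqrt{\phi(\Delta^2)}.
\end{gather*}
\end{lemma}
\begin{proof}
Let $V=(A+\sigma)^{-1}$, so that $\phi(V)\le C$ and $\norm V\le1/\sigma$. Up to conjugation by $O$, the left-hand side is $V^{1/2}(O\Delta O^\top-\phi(\Delta))V^{1/2}$.

First let $\Delta=P_{\mathcal S}$ with $|\mathcal S|=p\ge1$. By Lemma~\ref{haar}(iii), this matrix has norm at most $C(1+\sqrt{p/(N\sigma)})$ on a set of measure at least $1/2$. There are at most $N^p$ sets $\mathcal S$ of size $p$. By Lemma~\ref{haar}(i), w.h.p., for all $p$ and $\mathcal S$, that set contains an $O'$ within $C\sqrt{p\log N/N}$ of $O$. Take $E_1$ to be the value at $O'$ and $E_2$ the difference. Then
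\[
\norm{E_1}\le C+C\sqrt{\frac p{N\sigma}},\qquad\fro{E_2}\le\frac C\sigma\sqrt{\frac{p\log N}N}.
\]

For $\Delta\succeq0$, write $\Delta=\int_0^{\norm\Delta}P_{\mathcal S(u)}\,{\rm d}u$ with $\mathcal S(u)=\{i:\Delta_{ii}>u\}$, and integrate these decompositions. If $d_1\ge d_2\ge\cdots$ are the entries of $\Delta$, then
\[
\int_0^{\norm\Delta}\sqrt{|\mathcal S(u)|}\,{\rm d}u=\sum_jd_j\big(\sqrt j-\sqrt{j-1}\big)\le\fro\Delta\sqrt{1+\log N}.
\]
This gives the stated bounds. For general $\Delta$, treat the positive and negative parts separately.
\end{proof}

\subsubsection*{Counting the Zero Modes}
Fix $\theta,\tau\in(0,1)$. Let $\Delta$ be obtained from $D$ by setting to zero the entries of modulus larger than $2\tau$. By \eqref{D},
\[
\phi(\Delta^2)\le C\epsilon\sigma,\qquad|\phi(\Delta)|\le|\phi(D)|+\frac{\phi(D^2)}{2\tau}=o(\sigma).
\]
In Lemma~\ref{adapt} we thus have $\norm{E_1}\le C\tau$. The matrix $E_2$ has at most $\fro{E_2}^2/\tau^2=o(1/\sigma)$ eigenvalues of modulus larger than $\tau$. By Lemma~\ref{few} and $\norm{B_0}\to0$, the matrix $D-\Delta$ has at most $\theta/\sigma$ negative entries. It follows that
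\[
v^\top Dv\ge-C\tau\,v^\top(H+\sigma)v
\]
on a subspace of codimension at most $(\theta+o(1))/\sigma$.

Now let $v$ be orthogonal to the eigenvectors of $H$ with eigenvalues at most $(1+\theta)\mu_N$. The second inequality in \eqref{Z0} gives $\theta\mu_N\norm{\Pi v}^2\le v^\top Z_0v$. The third then gives
\[
v^\top Z_0v\ge c\theta\,v^\top(H+\sigma)v .
\]
The constants in the last two displays do not depend on $\theta$ or $\tau$. Choose $\tau$ with $C\tau<c\theta$. Then $Z^\star=Z_0+D$ is positive definite on the intersection of the two subspaces. Hence w.h.p.
\[
\dim\ker Z^\star\le n((1+\theta)\mu_N)+\frac{\theta+o(1)}\sigma\le(1+C\theta)r .
\]
Since $\theta$ is arbitrary, the theorem follows.\qed

\subsection{Proof of Theorem~\ref{th3}}
Write $H=O^\top AO$, with $O$ Haar and independent of the ordered eigenvalues $A$. Let $A^\circ=\diag(a_j^\circ)$ contain the $j/N$-quantiles of the semicircle law centered at $2+N^{-1/2}$. Fix $\delta=10^{-4}$. By eigenvalue rigidity \cite{EYY}, with probability at least $1-N^{-10}$,
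\begin{equation}\label{rig}
|a_j-a_j^\circ|\le N^{-2/3+\delta}\min(j,N+1-j)^{-1/3}\qquad\text{for all }j .
\end{equation}
Every deterministic sequence obeying \eqref{rig} satisfies Assumption~\ref{as} with $\chi=1$ and $\varrho=2/(3\pi)$. Conditioning on $A$ therefore gives Theorems~\ref{th1} and~\ref{th2} and Lemma~\ref{apriori} for the GOE.

Mark by a circle the quantities attached to $H^\circ=O^\top A^\circ O$. By \eqref{rig} and \eqref{sums},
\[
\fro{A-A^\circ}+|\chi_N-\chi_N^\circ|\le CN^{-1/2+\delta}.
\]
The equation $\tr(\mu_N-A)_+=f_N/\kappa_N$ then gives $|\mu_N-\mu_N^\circ|\le CN^{-1/2+\delta}$. Both $Y$ and $Y^\circ$ have at most $C/\sigma$ nonzero entries, so $\fro{Y-Y^\circ}\le\zeta\sqrt\sigma$.

Using each minimizer as a competitor in the other problem,
\[
\tr\big((A-A^\circ)\Xh\big)\le\Phi(H)-\Phi(H^\circ)\le\tr\big((A-A^\circ)\Xh^\circ\big).
\]
Let $X$ be either $\Xh$ or $\Xh^\circ$. We bound $\sum_j|X_{jj}-Y^\circ_{jj}|\,|a_j-a_j^\circ|$ in three ranges, omitting a factor $N^\delta(\log N)^C$. Note that $N^{-2/3}=\sigma^{5/3}$.
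\begin{itemize}
\item For $j\le\ell$, Cauchy--Schwarz and Lemma~\ref{apriori} give $\zeta\sqrt\sigma\,N^{-2/3}\ell^{1/6}\le C\zeta^{5/6}\sigma^2$.
\item For $\ell<j\le N/2$, the identity $\tr X=1$ gives $N^{-2/3}\ell^{-1/3}\le\zeta^{1/3}\sigma^2$.
\item For $j>N/2$, the eigenvalues exceed $1$. Cauchy--Schwarz and the second bound of Lemma~\ref{apriori} give $\epsilon^{1/4}\sigma^{3/4}N^{-1/2}=\epsilon^{1/4}\sigma^2$.
\end{itemize}
As $\zeta^{1/3}=N^{-1/1440}$, the sum is $o(\sigma^2)$. By Lemma~\ref{apriori}, $\Phi(H^\circ)$ is deterministic up to $o(\sigma^2)$. Hence, w.h.p.,
\[
\Phi(H)=\overline\Phi{}^\circ+\kappa_N^\circ\sum_j(\mu_N^\circ-a_j^\circ)_+(a_j-a_j^\circ)+o(\sigma^2).
\]
Let $\gamma_j=a_j-N^{-1/2}$ be the eigenvalues of $2I-W$, and let $\nu=\mu_N^\circ-N^{-1/2}\sim\mu$. Taylor's formula, with remainder at most $C\fro{A-A^\circ}^2=o(\sigma^2)$, gives
\[
\Phi(H)=c_N-\frac{\kappa_N^\circ\nu^2}2\sum_j(1-\gamma_j/\nu)_+^2+o(\sigma^2)
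\]
with $c_N$ deterministic. The following lemma completes the proof. Its limit law is centered Gaussian, so we may center at the median.\qed

\begin{lemma}\label{clt}
Let $\nu\asymp\sigma$ be deterministic. After deterministic centering, $\sum_j(1-\gamma_j/\nu)_+^2$ converges in distribution to $\mathcal N(0,16/(9\pi^2))$.
\end{lemma}
\begin{proof}
See Appendix~\ref{appB}.
\end{proof}

\section{Proof of Proposition~\ref{P1}}\label{sec3}
In this section $\chi,f,\kappa$ stand for $\chi_N,f_N,\kappa_N$. All estimates are uniform in the admissible matrix $M$. We build the diagonal matrix from the low eigenvectors alone, so that the remaining eigenvectors are still Haar distributed.

\subsection{Separating the Low Modes}
Let $A'=A+M$, with $Y'$ and $\mu'$ as in \eqref{water}. Euclidean projection onto a convex set is a contraction, so $\fro{Y'-Y}\le\kappa\fro M$. Comparing the two minimization problems gives
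\begin{equation}\label{Epert}
-\kappa\fro M^2\le\mathcal E(A')-\mathcal E(A)-\tr(MY)\le0 .
\end{equation}
With \eqref{water} and \eqref{asym}, this yields
\[
\fro{Y'}\le C\sqrt\sigma,\qquad\norm{Y'}\le C(\sigma+\fro M),\qquad|\mu'|\le C\sigma .
\]

The counting functions of $A$ and $A'$ differ by at most $\rank M\le\sqrt N$. So $A'$ has $k\le C\sqrt N$ eigenvalues not exceeding $\omega$. Collect them in a diagonal $k\times k$ matrix $\Lambda$. Let $U\in\RR^{N\times k}$ hold the corresponding eigenvectors of $H'\doteq O^\top A'O$, and denote its rows by $u_i^\top$. We regard $Y'=\kappa(\mu'-\Lambda)_+$ as a $k\times k$ matrix.

Put $Q=I-UU^\top$. Let $R$ be the inverse of $H'$ on the range of $Q$, extended by zero, and let $\widehat\chi=\tr R/(N-k)$. The comparison of counting functions and \eqref{sums} give
\begin{gather}
\norm R\le N^{1/3},\qquad\fro R\le CN^{7/12},\qquad|\widehat\chi-\chi|\le CN^{-1/6},\label{Rb}\\
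\Big|\frac1N\sum_{j>k}\log a_j'-\phi(\log(A\vee\omega))\Big|\le\frac{C\log N}{\sqrt N},\label{logb}
\end{gather}
where $a_j'$ are the ordered eigenvalues of $A'$.

The frame $U$ is uniformly distributed. Let $NS$ be a $k\times k$ Wishart matrix with $N$ degrees of freedom, independent of $O$. Then $G\doteq\sqrt N\,US^{1/2}$ has independent standard Gaussian rows $g_i^\top$, and $\norm{S-I}\prec N^{-1/4}$. Define
\[
b_i\doteq\frac{g_i^\top Y'g_i-f}{2\kappa},\qquad b\doteq\diag(b_i),\qquad s\doteq\EE b_i^2=\frac{\fro{Y'}^2}{2\kappa^2}\le C\sigma .
\]
Gaussian tail bounds and Chebyshev's inequality give
\begin{equation}\label{bb}
\norm b\prec\sqrt\sigma,\quad\phi(b)\prec\sqrt{\sigma/N},\quad\phi(b^2)-s\prec\sigma N^{-1/2},\quad\norm{u_i}\prec N^{-1/4},\quad U_{ij}\prec N^{-1/2}.
\end{equation}

Gaussian integration by parts gives $\EE[b_ig_ig_i^\top]=Y'/\kappa$ and $\EE[b_i^2g_ig_i^\top]=s+2Y'^2/\kappa^2$. Truncate to the events $|b_i|\le\sqrt\sigma\log^2N$ and $\norm{g_i}^2\le C\sqrt N$. This changes the means by less than any power of $N$. For $p=1,2$, the truncated matrices $b_i^pg_ig_i^\top$ have norm at most $\sigma^{p/2}\sqrt N$ and second moment at most $\sigma^p\sqrt N$, up to logarithms. By the matrix Bernstein inequality \cite{Tro}, their average is within $\Op(\sigma^{p/2}N^{-1/4})$ of its mean. Multiplying by $S^{-1/2}$ on both sides, we get
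\begin{equation}\label{UbU}
\norm{U^\top bU-(\mu'-\Lambda)_+}\prec N^{-1/20}\sigma,\qquad
\norm{U^\top b^2U-s-2Y'^2/\kappa^2}\prec N^{-1/4}\sigma .
\end{equation}

Conditionally on $G$, the matrix $R$ is a Haar rotation of a fixed matrix on the range of $Q$. We may thus apply Lemma~\ref{haar} in dimension $N-k$. Part (ii) and \eqref{Rb} give
\begin{equation}\label{iso}
v^\top Rw=\widehat\chi\,v^\top Qw+\Op(N^{-5/12}\norm v\norm w)
\end{equation}
simultaneously for any $N^3$ pairs of $G$-measurable vectors. Applied to the range of $QbU$, it gives w.h.p.
\begin{equation}\label{sub}
U^\top bRbU\preceq(\chi+CN^{-1/6})\,U^\top b^2U .
\end{equation}

We also need
\begin{equation}\label{RbR}
(RbR)_{ii}=\chi^2b_i+\Op(N^{-1/6}\sqrt\sigma).
\end{equation}
To prove it, let $q=Qe_i/\norm{Qe_i}$ and write $Rq=(q^\top Rq)q+w$. Given $G$, $q^\top Rq$ and $\norm w$, the direction of $w$ is uniform in the orthogonal complement of $U$ and $q$. Also $\norm w^2\le\norm R\,q^\top Rq\prec N^{1/3}$. By \eqref{bb}, the trace of $b$ on that complement is $\Op(\sqrt{N\sigma})$. Hence $w^\top bw\prec N^{-1/6}\sqrt\sigma$ and $q^\top bw\prec N^{-1/3}\sqrt\sigma$. Finally, $\norm{q-e_i}\prec N^{-1/4}$ and $q^\top Rq=\chi+\Op(N^{-1/6})$. This proves \eqref{RbR}.

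Set $J\doteq R^{1/2}bR^{1/2}$. Then
\begin{equation}\label{J}
\norm J\prec\sqrt{\sigma/\omega}=N^{-1/30},\qquad\phi(J)\prec N^{-5/12}\sqrt\sigma,\qquad\phi(J^2)=\chi^2s+\Op(N^{-1/6}\sigma).
\end{equation}
The first bound follows from Lemma~\ref{haar}(iii) and Markov's inequality; the normalized trace of $QbQ$ contributes only $\Op(\sqrt{\sigma/N}/\omega)$. The second uses $R_{ii}=\widehat\chi+\Op(N^{-5/12})$ and \eqref{bb}. The third follows from $\phi(J^2)=\frac1N\sum_ib_i(RbR)_{ii}$ and \eqref{RbR}.

\subsection{The Dual Construction}
For a large constant $C_0$, define
\[
\lambda\doteq\mu'-\chi s-\epsilon\sigma-C_0\fro M^2,\qquad B_0\doteq b-\lambda,\qquad Z_0\doteq H'+B_0 .
\]
Then $|\lambda|\le C\sigma$. On the range of $Q$, the compression of $Z_0$ is $R^{-1/2}(I+J_0)R^{-1/2}$, where $J_0\doteq J-\lambda R$. By \eqref{Rb} and \eqref{J},
\[
\norm{J_0}\prec N^{-1/30},\qquad\phi(J_0)=-\lambda\chi+\Op(N^{-1/30}\sigma),\qquad\phi(J_0^2)=\chi^2s+\Op(N^{-1/30}\sigma).
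\]
In particular, this block is positive definite. Its Schur complement is
\[
\Sigma=\Lambda-\lambda+U^\top bU-U^\top bR^{1/2}(I+J_0)^{-1}R^{1/2}bU .
\]
Note that $\Lambda+(\mu'-\Lambda)_+=\mu'+(\Lambda-\mu')_+$. So \eqref{UbU} and \eqref{sub} give, w.h.p.\ and for $C_0$ large enough,
\begin{align}
\Sigma&\succeq(\Lambda-\mu')_++\mu'-\lambda-\chi s-C\norm{Y'}^2-(\log N)^CN^{-1/30}\sigma\nonumber\\
&\succeq(\Lambda-\mu')_++\epsilon\sigma/2.\label{schur}
\end{align}
Hence $Z_0\succ0$.

Factor $\det Z_0$ over the two blocks. For small $u$ we have $\log(1+u)\ge u-\frac12u^2-|u|^3$. With \eqref{logb} and \eqref{schur}, this gives
\[
\phi(\log Z_0)\ge\phi(\log(A\vee\omega))-\lambda\chi-\tfrac12\chi^2s-\epsilon\sigma .
\]
By \eqref{kid} and \eqref{water}, the dual value for $H'$ satisfies
\begin{equation}\label{dualval}
\mathcal G(B_0)\ge\Theta+f\lambda-\tfrac12T\chi^2s-C\epsilon\sigma
\ge\Theta+\underbrace{f\mu'-\kappa s}_{=\,\mathcal E(A')}-C(\epsilon\sigma+\fro M^2).
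\end{equation}
Together with \eqref{dual} and \eqref{Epert}, this proves (a).

From now on $M=0$, so $H'=H$ and $\Pi=UU^\top$. Write a vector as $v=U\alpha+R^{1/2}z$ with $z$ in the range of $Q$. Completing the square,
\[
v^\top Z_0v=\alpha^\top\Sigma\alpha+\big\Vert(I+J_0)^{1/2}\big(z+(I+J_0)^{-1}R^{1/2}bU\alpha\big)\big\Vert^2 .
\]
With \eqref{schur}, this gives the second inequality in \eqref{Z0}. By \eqref{UbU} and \eqref{sub}, $\norm{R^{1/2}bU\alpha}^2\le C\sigma\norm\alpha^2$. So both $\norm z^2$ and $\alpha^\top\Lambda\alpha$ are at most $C(v^\top Z_0v+\sigma\norm\alpha^2)$. Since $v^\top(H+\sigma)v\le\alpha^\top(\Lambda+\sigma)\alpha+2\norm z^2$, the third inequality in \eqref{Z0} follows.

\subsection{The Primal Construction}
Let $X_0=UYU^\top$. Define a condensed part and a thermal part by
\[
X_{\rm c}\doteq(I-Rb)X_0(I-bR),\qquad X_{\rm t}\doteq\frac TN\big((H\vee\omega)^{-1}-RbR\big),\qquad\widetilde X\doteq X_{\rm c}+X_{\rm t}.
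\]
The last bracket equals $\Pi/\omega+R^{1/2}(I-J)R^{1/2}$, which is positive definite w.h.p.

\subsubsection*{The Diagonal}
Since $S$ is independent of $U$,
\[
\norm{Y^{1/2}(\sqrt Nu_i-g_i)}=\sqrt N\norm{Y^{1/2}(I-S^{1/2})u_i}\prec\fro{Y^{1/2}(I-S^{1/2})}\prec N^{-1/4}.
\]
Therefore
\[
N(X_0)_{ii}=f+2\kappa b_i+\Op(N^{-1/20}\sqrt\sigma).
\]
In particular, $\norm{X_0e_i}=\norm{Yu_i}\le C\sqrt{\sigma/N}$ w.h.p. By \eqref{UbU} we also have $\norm{U^\top bU}\le C\sigma$. Applying \eqref{iso} to the pair $e_i$, $bX_0e_i$ gives
\begin{align*}
N(RbX_0)_{ii}&=\widehat\chi N\big(b_i(X_0)_{ii}-u_i^\top(U^\top bU)Yu_i\big)+\Op(N^{1/12}\sigma)\\
&=\chi fb_i+\Op(N^{-1/20}\sqrt\sigma).
\end{align*}
Applying it to the pair $e_i$, $bUe_j$ gives
\[
(RbU)_{ij}=\widehat\chi\big(b_iU_{ij}-u_i^\top(U^\top bU)e_j\big)+\Op(N^{-5/12}\sqrt\sigma)\prec N^{-5/12}\sqrt\sigma .
\]
Thus $N(RbX_0bR)_{ii}=N\sum_jY_{jj}(RbU)_{ij}^2\prec N^{1/6}\sigma=N^{-1/30}\sqrt\sigma$. Finally, Lemma~\ref{haar}(ii) in dimension $N$ and \eqref{RbR} give
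\[
N(X_{\rm t})_{ii}=T\chi-T\chi^2b_i+\Op(N^{-1/6}\sqrt\sigma).
\]
In the sum of these terms, the constants add up to $f+T\chi=1$. The coefficient of $b_i$ is $2\kappa-2\chi f-T\chi^2$, which vanishes by \eqref{kid}. Hence
\begin{equation}\label{diag}
N\widetilde X_{ii}=1+\Op(N^{-1/30}\sqrt\sigma).
\end{equation}

\subsubsection*{The Objective}
We have $U^\top HR=0$ and $RHR=R$. So \eqref{UbU} and \eqref{sub} give
\[
\tr(HX_{\rm c})=\tr(\Lambda Y)+\tr(YU^\top bRbU)\le\tr(\Lambda Y)+f\chi s+\epsilon\sigma .
\]
For $T>0$, we have $\tr(HX_{\rm t})\le T-T\phi(J)$ and
\[
\phi(\log(N\widetilde X))\ge\phi(\log(NX_{\rm t}))=-\phi\big(\log((A\vee\omega)/T)\big)+\phi(\log(I-J)).
\]
With \eqref{J} and \eqref{kid}, we obtain for all $T\in[0,1/\chi)$
\begin{equation}\label{prim}
\mathcal L_H(\widetilde X)\le\Theta+\tr(\Lambda Y)+\kappa s+C\epsilon\sigma=\Theta+\mathcal E(A)+C\epsilon\sigma .
\end{equation}

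By \eqref{diag}, there is a diagonal matrix $d$ with $\norm d\prec N^{-1/30}\sqrt\sigma$ such that $(I+d)\widetilde X(I+d)$ is feasible. This rescaling changes $\mathcal L_H$ by at most
\[
2\norm d\,\norm{H\widetilde X-T/N}_1+C\norm d^2 .
\]
Now $\norm{HX_{\rm c}}_1\le\sqrt{\tr(H^2X_{\rm c})\tr X_{\rm c}}\le C\sqrt\sigma$, and $\norm{HX_{\rm t}-T/N}_1\le Tk/N+T\norm b\,\phi(R)\prec\sqrt\sigma$. So the change is $\Op(N^{-1/30}\sigma)$. By \eqref{prim}, w.h.p.
\[
\Phi(H)\le\Theta+\mathcal E(A)+C\epsilon\sigma .
\]
Combined with \eqref{dualval}, this proves (b). It also gives $\mathcal D(\Xs,Z_0)=\Phi(H)-\mathcal G(B_0)\le C\epsilon\sigma$, which completes (c).\qed

\section{Outlook}\label{sec4}
Our proofs rely on rotational invariance. It is natural to expect the GOE constants for general Wigner matrices, and hence for the Max-Cut relaxation of a dense random graph. We have not proved this. It would require a substitute for Lemma~\ref{haar}(i).

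We have also kept $T$ fixed and strictly below $1/\chi$. Formula \eqref{const} predicts that the number of condensed modes vanishes like $(1-T\chi)^{3/5}N^{2/5}$ near the transition. The critical window is open.

Finally, the effective problem \eqref{heur} makes sense at other edges. For a density vanishing like $E^\alpha$ with $\alpha>0$, it predicts a rank of order $N^{1/(2+\alpha)}$. This approaches the Barvinok--Pataki scale as $\alpha\to0$. Only $\alpha=1/2$ is treated here.

\appendix
\section{Proof of Lemma~\ref{haar}}\label{appA}
(i) Some reflection commutes with $S'$. So each set has the same conditional measure on the two components of the orthogonal group. On either component, a function that is $1$-Lipschitz in the Frobenius norm deviates from its mean by more than $u$ with probability at most $2e^{-cNu^2}$ \cite[Chapter~5]{Mec}. Apply this to the distance from the set. This distance vanishes with probability at least $1/4$, so its mean is at most $C/\sqrt N$. A union bound gives the claim.

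(ii) We may assume $\tr S=0$. For a fixed unit vector $v$, the vector $Ov$ has the law of $g/\norm g$ with $g$ standard Gaussian. Bernstein's inequality gives $|g^\top Sg|\le C(\fro S\sqrt u+\norm Su)$ with probability at least $1-2e^{-u}$. Also $\norm g^2\ge N/2$ with probability at least $1-e^{-cN}$. Take $u=Ct$ and use a $1/4$-net of the unit sphere of the subspace, with at most $9^d$ points.

(iii) Again assume $\tr S=0$. We use the classical comparison of Haar and Gaussian matrices through the polar decomposition; see \cite{Tro2} for this method. Write a standard Gaussian $N\times N$ matrix as $G=O\Gamma$, where $\Gamma=(G^\top G)^{1/2}$ is independent of $O$.

The map $S\mapsto\EE[\Gamma S\Gamma]$ is self-adjoint and commutes with orthogonal conjugation. It preserves the irreducible space of traceless symmetric matrices. So it acts there as a scalar $\beta$, and taking $S=e_1e_2^\top+e_2e_1^\top$ gives $\beta=\EE[\Gamma_{11}\Gamma_{22}+\Gamma_{12}^2]$. H\"older's inequality, applied to the second and fourth moments of the singular values, gives $\EE\tr\Gamma\ge cN^{3/2}$. Expanding $\EE(\tr\Gamma)^2$ and using $\EE\Gamma_{11}^2\le N$, we find $\beta\ge cN$.

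Let $G'$ be an independent copy of $G$. By Jensen's inequality, $\beta$ times the expectation in (iii) is at most
\[
\EE\norm{V^{1/2}(GSG^\top-G'SG'^\top)V^{1/2}}\le2\,\EE\norm{V^{1/2}GSG'^\top V^{1/2}}.
\]
The last step replaces $(G,G')$ by $(G+G',G-G')/\sqrt2$. Chevet's inequality \cite[Section~8.7]{Ver} states that $\EE\norm{M_1GM_2}\le C(\fro{M_1}\norm{M_2}+\norm{M_1}\fro{M_2})$. Applying it to $G$ and then to $G'$ bounds the right-hand side by $C\fro S\sqrt{\norm V\tr V}+C\norm S\tr V$. Divide by $\beta$.

\section{Proof of Lemma~\ref{clt}}\label{appB}
We use the mesoscopic central limit theorem at the edge of Li, Schnelli and Xu \cite{LSX}. For the GOE it says the following. If $\psi\in C^2_c(\RR)$ and $N^{-2/3+c}\le\nu\le N^{-c}$, then $\sum_j\psi(\gamma_j/\nu)$ is asymptotically Gaussian after deterministic centering, with variance
\begin{equation}\label{var}
\frac1{4\pi^2}\iint_{\RR^2}\Big(\frac{\psi(u^2)-\psi(v^2)}{u-v}\Big)^2{\rm d}u\,{\rm d}v .
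\end{equation}
For $\psi(u)=(1-u)_+^2$, the Fourier transform of $\psi(u^2)$ is $2\sqrt\pi(2/p)^{5/2}J_{5/2}(p)$ for $p>0$, where $J_{5/2}$ is a Bessel function. The double integral therefore equals
\[
256\pi\int_0^\infty p^{-4}J_{5/2}(p)^2\,{\rm d}p=\frac{64}9 .
\]
This gives the stated variance.

By \eqref{rig}, we may modify this $\psi$ smoothly on $(-\infty,-1)$ so that it is supported in $(-2,2)$. It is $C^1$ but not $C^2$. Its mollifications converge in $C^1$, and \eqref{var} is continuous along them. It thus suffices to prove
\begin{equation}\label{vb}
\operatorname{Var}\sum_j\varphi(\gamma_j/\nu)\le C\norm{\varphi'}_\infty^2
\end{equation}
for $C^1$ functions $\varphi$ supported in $[-2,2]$.

We use the convexity of the eigenvalue interaction near the edge, in the spirit of \cite{BEY}. On the ordered chamber, the negative log-density of $\gamma$ has Hessian form
\[
\mathcal Q(v)=\frac N2\norm v^2+\sum_{i<j}\frac{(v_i-v_j)^2}{(\gamma_i-\gamma_j)^2}.
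\]
Let $\nabla$ be the gradient of the statistic in \eqref{vb}. By the Brascamp--Lieb inequality \cite{BL}, the variance is at most $\EE\sup_v(\nabla^\top v)^2/\mathcal Q(v)$. The supremum never exceeds $C\norm{\varphi'}_\infty^2/\sigma^2$, so we may restrict to the event \eqref{rig}. On that event, $\nabla$ is supported on the first $m=\lceil C/\sigma\rceil$ coordinates.

Let $\mathcal I_l=\{j\le\min(2^lm,N)\}$, for $l=0,1,\dots$ until all indices are included. The eigenvalues indexed by $\mathcal I_l$ span an interval of length at most $C(|\mathcal I_l|/N)^{2/3}$. The empirical standard deviation of $v$ on $\mathcal I_l$ is therefore at most
\[
CN^{-2/3}|\mathcal I_l|^{-1/3}\sqrt{\mathcal Q(v)}\le C2^{-l/3}\sigma^2\sqrt{\mathcal Q(v)}.
\]
The same bound holds for the difference between the means of $v$ on $\mathcal I_{l-1}$ and $\mathcal I_l$. The mean over all indices has modulus at most $\sqrt{2\mathcal Q(v)}/N$. Summing the geometric series, we get $\frac1m\sum_{j\le m}|v_j|\le C\sigma^2\sqrt{\mathcal Q(v)}$. Hence
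\[
|\nabla^\top v|\le C\norm{\varphi'}_\infty\frac{m\sigma^2}\nu\sqrt{\mathcal Q(v)}\le C\norm{\varphi'}_\infty\sqrt{\mathcal Q(v)},
\]
which proves \eqref{vb}.

\begin{thebibliography}{99}
\bibitem{Kar} V. Kargin, ``Subordination for the sum of two random matrices,'' \emph{Ann. Probab.}, vol.~43, pp.~2119--2150, 2015.
\bibitem{BES} Z. Bao, L. Erd\H os, and K. Schnelli, ``Local law of addition of random matrices on optimal scale,'' \emph{Commun. Math. Phys.}, vol.~349, pp.~947--990, 2017.
\bibitem{CO26} B. \c Cakmak and M. Opper, ``Inverse of a sum of random matrices: A dynamical mean-field approach,'' arXiv preprint, September 2026.
\bibitem{OW} M. Opper and O. Winther, ``Adaptive and self-averaging Thouless--Anderson--Palmer mean-field theory for probabilistic modeling,'' \emph{Phys. Rev. E}, vol.~64, 056131, 2001.
\bibitem{CO18} B. \c Cakmak and M. Opper, ``Expectation propagation for approximate inference: Free probability framework,'' in \emph{Proc. IEEE ISIT}, 2018, arXiv:1801.05411.
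\bibitem{GW} M. X. Goemans and D. P. Williamson, ``Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming,'' \emph{J. ACM}, vol.~42, pp.~1115--1145, 1995.
\bibitem{Has} M. B. Hastings, ``Ground state and spin glass phase of the large $N$ infinite range spin glass via supersymmetry,'' \emph{J. Stat. Phys.}, vol.~99, 2000.
\bibitem{AM} T. Aspelmeier and M. A. Moore, ``Generalized Bose--Einstein phase transition in large-$m$ component spin glasses,'' \emph{Phys. Rev. Lett.}, vol.~92, 077201, 2004.
\bibitem{AB} T. Aspelmeier and A. Braun, ``Sample-to-sample fluctuations and bond chaos in the $m$-component spin glass,'' \emph{Phys. Rev. B}, vol.~81, 2010.
\bibitem{MS} A. Montanari and S. Sen, ``Semidefinite programs on sparse random graphs and their application to community detection,'' in \emph{Proc. ACM STOC}, 2016.
\bibitem{Bar} A. I. Barvinok, ``Problems of distance geometry and convex properties of quadratic maps,'' \emph{Discrete Comput. Geom.}, vol.~13, pp.~189--202, 1995.
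\bibitem{Pat} G. Pataki, ``On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues,'' \emph{Math. Oper. Res.}, vol.~23, pp.~339--358, 1998.
\bibitem{BVB} N. Boumal, V. Voroninski, and A. S. Bandeira, ``The non-convex Burer--Monteiro approach works on smooth semidefinite programs,'' in \emph{Proc. NIPS}, 2016.
\bibitem{BM} S. Burer and R. D. C. Monteiro, ``A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization,'' \emph{Math. Program.}, vol.~95, pp.~329--357, 2003.
\bibitem{EYY} L. Erd\H os, H.-T. Yau, and J. Yin, ``Rigidity of eigenvalues of generalized Wigner matrices,'' \emph{Adv. Math.}, vol.~229, pp.~1435--1515, 2012.
\bibitem{Tro} J. A. Tropp, ``User-friendly tail bounds for sums of random matrices,'' \emph{Found. Comput. Math.}, vol.~12, pp.~389--434, 2012.
\bibitem{Mec} E. S. Meckes, \emph{The Random Matrix Theory of the Classical Compact Groups}. Cambridge University Press, 2019.
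\bibitem{Tro2} J. A. Tropp, ``A comparison principle for functions of a uniformly random subspace,'' \emph{Probab. Theory Relat. Fields}, vol.~153, pp.~759--769, 2012.
\bibitem{Ver} R. Vershynin, \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{LSX} Y. Li, K. Schnelli, and Y. Xu, ``Central limit theorem for mesoscopic eigenvalue statistics of deformed Wigner matrices and sample covariance matrices,'' \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, vol.~57, pp.~506--546, 2021.
\bibitem{BEY} P. Bourgade, L. Erd\H os, and H.-T. Yau, ``Edge universality of beta ensembles,'' \emph{Commun. Math. Phys.}, vol.~332, pp.~261--353, 2014.
\bibitem{BL} H. J. Brascamp and E. H. Lieb, ``On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation,'' \emph{J. Funct. Anal.}, vol.~22, pp.~366--389, 1976.
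\end{thebibliography}
\end{document}
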